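# Multiple Testing for Pattern Identification in Long Time Courses: Polylogarithmically Many Genes Suffice in Regular Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

The GLIS procedure of Sun and Wei (2011) screens $m$ genes for a prescribed pattern of differential expression over $K$ time points. When $K$ is fixed and the hidden Markov model is estimated consistently, its false set rate and missed set rate approach those of an oracle. We show that this guarantee can fail completely when $K\gg m^2$, and we construct a randomized procedure that works for far longer sequences. We assume independent genes, transition probabilities with a known positive lower bound, and observation densities from a compact, identifiable and nonsingular analytic family. All parameters are unknown and may change at every time point. The procedure controls the false set rate for every $m$, every $K$ and every prespecified pattern. If the pattern is not rare, and a fixed fraction of the genes that follow it can be recognized with confidence by the oracle, the excess missed set rate is $O(\sqrt{\log(Km)/m})$ for families with a bounded score envelope and $O(\sqrt{\log^3(Km)/m})$ for the Gamma–Gamma model. In one family of the first kind, we prove that every valid procedure needs order $\log K$ genes to approach the oracle.

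KEY WORDS: Bernoulli factory; Compound decision problem; False set rate; Hidden Markov models; Partial conjunction test; Sample complexity.

## 1. INTRODUCTION

A two-condition time-course experiment follows $m$ genes over $K$ time points. At each time a gene is either equally expressed (EE) or differentially expressed (DE), and scientific questions usually concern the whole sequence of states. When measurements are taken on a fine grid, an investigator might look for:

(1) persistent responders, which are DE at $u$ or more time points;

(2) fading responders, which are DE more often in the first half of the study than in the second;

(3) sustained responders, which are DE throughout some run of a given length.

Sun and Wei (2011) treated such questions as set-wise multiple testing problems in an inhomogeneous hidden Markov model (HMM), building on Yuan and Kendziorski (2006). Their oracle thresholds the posterior probability that a gene does not follow the pattern, called the generalized local index of significance (GLIS). Their main result, Theorem 4, concerns the procedure that plugs in a consistent parameter estimate. For fixed $K$ and $m\to\infty$, its false set rate (FSR) is $\alpha+o(1)$ and its missed set rate (MSR) is that of the oracle plus $o(1)$.

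Three issues remain: (i) validity, or whether the FSR can be controlled at a finite $m$; (ii) accuracy, or how fast the oracle is approached; and (iii) length, or how many genes are needed as $K$ grows. The third is our main concern. The model has order $K$ parameters, and a pattern may involve all of them. In pattern (1), for instance, a bias of order $1/m$ at each time shifts the fitted number of DE states by $K/m$. This exceeds its random fluctuation, of order $\sqrt K$, once $K\gg m^2$.

Earlier work does not resolve this issue. Benjamini and Heller (2008) control the FSR for any $K$, but only for partial conjunctions and without an oracle guarantee. Sun and Cai (2009), Abraham, Castillo, and Gassiat (2022), and Lyu, Zhang, and Cao (2024) test individual positions of a long homogeneous chain whose law can be estimated consistently. Empirical Bayes methods for composite hypotheses, from Heller and Yekutieli (2014) to Liu and Lin (2026), treat a fixed number of studies. The closest quantitative result we know is that of Marandon et al. (2022) for a related plug-in rule in finite mixtures. Their remainder contains the square root of the estimation error of the entire parameter vector, with constants that depend on the number of components, which here is $2^K$.

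The goal of this article is to address the three issues with one procedure. Under Conditions (C1)–(C3) of Section 2.2, our Theorem 4 gives
$$
\mathrm{FSR}\le\alpha,\qquad 
\mathrm{MSR}\le \mathrm{MSR}_{\rm OR}+\frac{C}{(1-\alpha)\sigma}\left\{b_*\sqrt{\frac{\log(Km)\log(3/\rho)}{m}}+\frac1{\sqrt{m\rho}}\right\}.
$$
Here $\rho$ is the probability of the pattern, $\sigma$ measures how well the oracle detects it, and $C$ does not depend on $m$, $K$ or the pattern. The factor $b_*$ is constant for families with a bounded score envelope and is $O(\log(Km))$ in general. With $\rho$ and $\sigma$ bounded below, the oracle is therefore attained when $\log K=o(m)$ in the first case, and when $\log K=o(m^{1/3})$ in the Gamma–Gamma model used by Sun and Wei. Theorem 2 shows that the order $\log K$ for the number of genes cannot be reduced in general. To our knowledge, no earlier oracle guarantee for general patterns allows $K$ to exceed $m$.

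The key step, Theorem 3, draws a state sequence from almost exactly the *true* posterior of a gene, using only $O(b_*^2\log(Km))$ other genes. Several ingredients are borrowed. We use Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005), regeneration and subcritical recursion from perfect simulation (Murdoch and Green 1998; Lee, Doucet, and Łatuszyński 2014; Anand and Jerrum 2022), twisting by approximate backward variables (Guarniero, Johansen, and Lee 2017), and backward rejection sampling (Douc et al. 2011). That sampling can be easier than learning is the theme of Axelrod et al. (2020), and the role of high-order bias correction in high dimensions is studied by Koltchinskii and Zhilova (2021). The new element is a posterior sampler that sees the unknown parameters only through short, local queries of the data, so that a few genes can be reused along the whole time course.

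Section 2 describes the model and the procedure. Section 3 uses a simple model to show the limits of the plug-in procedure and of all procedures. Section 4 treats the Gamma–Gamma model. Section 5 gives the construction and the main theorem, and the Appendix contains the proofs.

## 2. SET-WISE TESTING IN LONG TIME-COURSE EXPERIMENTS

### 2.1 Patterns and Error Rates

Gene $i$ has hidden states $\boldsymbol\theta_i=(\theta_{i1},\dots,\theta_{iK})\in\mathcal S^K$ and observations $\mathbf e_i=(e_{i1},\dots,e_{iK})$, where $m,K\ge2$. The state space $\mathcal S$ is finite, contains $0$ and has at least two elements. The usual choice is $\{0,1\}$, and $\{-1,0,1\}$ allows directional patterns.

A pattern is any set $\Theta_1\subset\mathcal S^K$ chosen before the data are seen. Let $\Theta_0$ be its complement and $\vartheta_i=I(\boldsymbol\theta_i\in\Theta_1)$. For a possibly randomized rule $\boldsymbol\delta\in\{0,1\}^m$,
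$$
\mathrm{FSR}=E\frac{\sum_i(1-\vartheta_i)\delta_i}{1\vee\sum_i\delta_i},\qquad
\mathrm{MSR}=E\frac{\sum_i\vartheta_i(1-\delta_i)}{1\vee\sum_i\vartheta_i}.
$$
The true GLIS statistic is $T_i=P(\vartheta_i=0\mid\mathbf e_i)$. For a level $\alpha\in(0,1)$ put
$$
\rho=P(\vartheta_i=1),\qquad \sigma=E(\alpha-T_i)_+/\rho .
$$
When $\rho>0$, we have $(\alpha/2)P(T_i\le\alpha/2\mid\vartheta_i=1)\le\sigma\le\alpha$, and $\sigma>0$ exactly when $P(T_i<\alpha)>0$.

Let $\mathcal D_\alpha$ consist of all rules, including those that use the true parameters, such that
$$
E\sum_i(1-\vartheta_i)\delta_i\le\alpha E\sum_i\delta_i+1. \tag{2.1}
$$
Our benchmark is $\mathrm{MSR}^*=\inf_{\mathcal D_\alpha}\mathrm{MSR}$. It is at least as demanding as the oracle of Sun and Wei (Lemma 2).

### 2.2 The HMM and Its Regularity Conditions

The pairs $(\boldsymbol\theta_i,\mathbf e_i)$ are independent and identically distributed. The states form a Markov chain with initial law $\pi$ and transition probabilities $a_k(s,s')=P(\theta_{ik}=s'\mid\theta_{i,k-1}=s)$. Given the states, the observations are independent, and $e_{ik}$ has density $f_{\theta_{ik}}(\cdot\,;\gamma_k)$ with respect to a $\sigma$-finite measure on a Euclidean space. The unknown parameter is $\Psi=(\pi,a_2,\dots,a_K,\gamma_1,\dots,\gamma_K)$. No relation among the parameters at different times is assumed.

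Write $|\cdot|$ for the maximum norm. The constant $\kappa>0$ and the compact rectangle $\mathcal G$ below are known.

**(C1)** All entries of $\pi$ and of each $a_k$ are at least $\kappa$, and each $\gamma_k\in\mathcal G$.

**(C2)** There are $r>0$ and a function $b(e)\ge1$, the *score envelope*, such that each $f_s(e;\cdot)$ extends holomorphically to the complex $r$-neighborhood of $\mathcal G$,
$$
|f_s(e;\gamma')|\le f_s(e;\gamma)\exp\{b(e)|\gamma'-\gamma|\}\qquad(\gamma\in\mathcal G,\ |\gamma'-\gamma|<r),
$$
and $\sup_{s,\gamma\in\mathcal G}\int \exp(rb)f_s(\cdot\,;\gamma)<\infty$.

**(C3)** For probability vectors $p$ with entries at least $\kappa$ and for $\gamma\in\mathcal G$, the map $(p,\gamma)\mapsto\sum_sp_sf_s(\cdot\,;\gamma)\in L^1$ is injective and has an injective derivative.

Throughout, $c$, $C$ and their subscripted versions are positive constants that depend only on the objects in (C1)–(C3). They never depend on $m$, $K$, $\alpha$, $\Psi$ or the pattern. Let $b_*\ge1$ be a number such that
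$$
\int_{\{b>b_*\}}f_s(\cdot\,;\gamma)\le\frac1{Km^2}\qquad\text{for all }s\text{ and }\gamma\in\mathcal G. \tag{2.2}
$$
If $b$ is bounded, take $b_*=\sup b$. Otherwise Markov's inequality allows $b_*=C\log(Km)$.

### 2.3 The Proposed Procedure

Let $C_0\ge4$ be the constant of Theorem 3, and set
$$
N=\lceil C_0b_*^2\log(Km)\rceil,\qquad B=\lfloor(m-1)/N\rfloor-1. \tag{2.3}
$$
If $B<1$, no gene is selected. Otherwise the *imputed GLIS* procedure has three steps.

*Step 1 (Imputation).* For each gene $i$, form $B+1$ disjoint batches of $N$ other genes, without looking at the data. Use one batch for a pilot fit. With each remaining batch, run the sampler of Sections 5.2–5.4 to impute a state sequence for gene $i$.

*Step 2 (Ranking).* Let $U_i$ be the fraction of these $B$ sequences that lie in $\Theta_0$. Order the values as $U_{(1)}\le\dots\le U_{(m)}$, breaking ties by index.

*Step 3 (Thresholding).* Select the first $R$ genes, where
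$$
R=\max\left\{1\le j\le m:\ \frac1j\sum_{l=1}^jU_{(l)}+\frac{2+\sqrt{\log(m/j)}}{\sqrt B}\le\alpha\right\} \tag{2.4}
$$
and $\max\emptyset=0$. This is the running-average rule of Sun and Cai (2007), with a penalty for having selected on noisy statistics.

### 2.4 Scope of the Results

Conditions (C1)–(C3) take the place of Sun and Wei's assumption that a consistent estimate is available. Our constants are large. The procedure establishes what is statistically possible, and we make no claim about its performance at the sizes of present microarray studies. We also do not claim that the rate in $m$ is optimal for fixed $K$.

The constraint (2.1) is of marginal type. Under a constraint on the FSR alone, a rule can sometimes gain power by randomizing between very different error proportions (Heller and Rosset 2021; Nie and Wu 2023). Like Sun and Wei, we do not compete with such rules.

## 3. COMPARISONS IN A COUNTING MODEL

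Suppose that two replicates are examined at each time. A replicate is never flagged under EE and is flagged with unknown probability $\gamma_k$ under DE. We observe the number of flags, so $f_0$ is a point mass at zero and $f_1$ is Binomial$(2,\gamma)$. Take $\kappa=1/4$ and $\mathcal G=[1/4,3/4]$. Condition (C2) holds with $b\equiv8$. If $p$ is the probability of DE and $y_j$ is the probability of $j$ flags, then
$$
p=y_1+y_2+\frac{y_1^2}{4y_2},\qquad\gamma=\frac{2y_2}{y_1+2y_2}, \tag{3.1}
$$
which verifies (C3).

The two negative results below hold even if the time points are known to be independent, that is, $a_k(s,1)=p_k$ for both $s$. We work in this submodel, with $\alpha$ fixed and $m\to\infty$.

### 3.1 The Plug-in Procedure

The data-driven procedure of Sun and Wei computes the GLIS values $\hat T_i$ under an estimate of $\Psi$. It selects the longest initial segment of their ranking whose average is at most $\alpha$.

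**Theorem 1.** *In the counting model let $p_k=\gamma_k=1/2$ for all $k$, and let $\Theta_1=\{\boldsymbol\theta:\sum_k\theta_k\ge K(1/2+1/m)\}$. Estimate the $(p_k,\gamma_k)$ by maximum likelihood. If $K/m^2\to\infty$, the FSR of the plug-in procedure tends to one. If also $\log K=o(m)$, this happens although the estimates are consistent uniformly in $k$.*

### 3.2 A Limit for All Procedures

**Theorem 2.** *In the counting model let $K\ge\exp(5m)$. There are partial conjunction patterns $\Theta_1=\{\sum_k\theta_k\ge u_m\}$ with the following property. For any sequence of data-driven procedures with $\sup_\Psi\mathrm{FSR}\le\alpha+o(1)$, there are parameters $\Psi_m$ along which $\rho\to1$, $\sigma\to\alpha$ and $\mathrm{MSR}^*=0$ eventually, but*
$$
\liminf\mathrm{MSR}\ge1-\alpha .
$$

The value $1-\alpha$ is what one obtains by ignoring the data and selecting all genes with probability $\alpha$. On the other hand, when $\rho$ and $\sigma$ are bounded below, Theorem 4 comes within any fixed tolerance of the oracle once $m$ is a large enough multiple of $\log K$. In this model, the number of genes needed in the worst case thus has exact order $\log K$.

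## 4. APPLICATION TO THE GAMMA–GAMMA MODEL

Sun and Wei use the Gamma–Gamma model of Newton et al. (2001). An observation $e=(\mathbf x,\mathbf y)$ consists of $n_1\ge1$ and $n_2\ge1$ positive measurements under the two conditions. With $\gamma=(\beta,\beta_0,\nu)$, the density of $j$ measurements that share a latent rate is
$$
f^{(j)}(\mathbf z;\gamma)=\frac{\nu^{\beta_0}\,\Gamma(j\beta+\beta_0)}{\Gamma(\beta)^j\,\Gamma(\beta_0)}\cdot\frac{\prod_lz_l^{\beta-1}}{(\nu+\sum_lz_l)^{j\beta+\beta_0}} .
$$
The EE density is $f_0=f^{(n_1+n_2)}(\mathbf x,\mathbf y)$, and the DE density is $f_1=f^{(n_1)}(\mathbf x)f^{(n_2)}(\mathbf y)$.

**Lemma 1.** *For fixed $n_1,n_2$ and any compact rectangle $\mathcal G\subset(0,\infty)^3$, the Gamma–Gamma model satisfies (C2) and (C3).*

Under (C1), Theorem 4 therefore gives finite-sample FSR control in this model. For fixed $\alpha$, and $\rho$ and $\sigma$ bounded below, the excess MSR is $O(\sqrt{\log^3(Km)/m})$. We have no lower bound for this family and do not know whether the exponent 3 can be reduced.

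## 5. TECHNICAL DETAILS AND DERIVATION OF THE PROCEDURE

We first relate our benchmark to the oracle. We then represent the error of a pilot fit by coins that can be tossed using data, and use these coins to sample the posterior exactly from an unlimited supply of genes. Finally we show that one batch can replace the unlimited supply.

### 5.1 The Oracle Procedure

Sun and Wei's oracle selects the genes with $T_i<c_{\rm OR}$, where $c_{\rm OR}$ is the supremum of the cutoffs in $(0,1)$ whose FSR is at most $\alpha$.

**Lemma 2.** *The oracle belongs to $\mathcal D_\alpha$. Hence $\mathrm{MSR}^*\le\mathrm{MSR}_{\rm OR}$.*

### 5.2 Coins for the Error of a Pilot Fit

To treat time 1 like the other times, give each gene an artificial time 0. Its state is uniform on $\mathcal S$, its observation is simulated with a fixed $\gamma_0\in\mathcal G$, and both are independent of everything else. Then $a_1(s,\cdot)=\pi$ for all $s$.

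For every $k\ge1$, the pair $(e_{i,k-1},e_{ik})$ has a density of the form
$$
g_\psi(e^-,e)=\sum_{s,s'}p_s\,a(s,s')f_s(e^-;\gamma^-)f_{s'}(e;\gamma),\qquad\psi=(p,a,\gamma^-,\gamma).
$$
The true value $\psi_k$ consists of the law of $\theta_{i,k-1}$ together with $a_k,\gamma_{k-1},\gamma_k$. It lies in the compact set $\Omega$ on which all entries of $p$ and $a$ are at least $\kappa$ and $\gamma^-,\gamma\in\mathcal G$. We use free coordinates on $\Omega$, dropping one entry of each probability vector.

**Lemma 3.** *There are Borel sets $F_1,\dots,F_d$ such that $\mu(\psi)=(\int_{F_l}g_\psi)_{l\le d}$ has the following property. For each $\hat\psi\in\Omega$ there is a map $\Phi$, holomorphic near $\{x\in\mathbb C^d:|x|\le c\}$, with $|\Phi(x)-\hat\psi|\le C|x|$ and*
$$
\Phi\{\mu(\psi)-\mu(\hat\psi)\}=\psi\quad\text{whenever }\psi\in\Omega\text{ and }|\mu(\psi)-\mu(\hat\psi)|\le c .
$$

Let $\bar\mu_k$ be the vector of frequencies of $F_1,\dots,F_d$ at times $(k-1,k)$ in the pilot batch. Let $\hat\psi_k$ minimize $|\mu(\psi)-\bar\mu_k|$ over $\Omega$, and denote its $a$ and $\gamma$ components by $\hat a_k$ and $\hat\gamma_k$. The unknown pilot error is $x_k=\mu(\psi_k)-\mu(\hat\psi_k)$.

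Fix the gene $i$ to be imputed, and define
$$
M_k(s,s')=a_k(s,s')f_{s'}(e_{ik};\gamma_k),\qquad \hat M_k(s,s')=\hat a_k(s,s')f_{s'}(e_{ik};\hat\gamma_k).
$$
With the convention $\theta_0=0$, its true posterior is proportional to $\prod_{k=1}^KM_k(\theta_{k-1},\theta_k)$. Put
$$
\varepsilon=\kappa/4,\qquad A=2^{d+5}/\varepsilon,\qquad n=\lceil C_1b_*\rceil,
$$
where $C_1$ is chosen in the proof of Lemma 4, and define the event
$$
\mathcal E_i=\Big\{\max_kb(e_{ik})\le b_*,\ \ \max_k|x_k|\le\frac1{4An}\Big\}.
$$
In Lemmas 4 and 5 we condition on $\mathbf e_i$ and the pilot batch, and assume that $\mathcal E_i$ holds.

A *query* at time $k$ with index $l$ inspects the observations of one other gene at times $k-1$ and $k$. It returns a random sign whose conditional mean is the indicator that this pair lies in $F_l$, minus $\mu_l(\hat\psi_k)$. Queries are *ideal* if each uses a new independent gene. An ideal query returns a fresh sign with mean $x_{kl}$.

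We call a nonnegative cost *light* if, given everything before the operation that incurs it, the probability that it exceeds $t$ is at most $C\exp(-ct)$ for all $t\ge0$.

**Lemma 4.** *For all $k,s,s'$ there is a number $V_k(s,s')\in[0,1]$ such that*
$$
\hat M_k(s,s')\{1-\varepsilon+\varepsilon V_k(s,s')\}=(1-\varepsilon/2)M_k(s,s'). \tag{5.1}
$$
*A coin with success probability $V_k(s,s')$ can be tossed, without knowledge of $\Psi$, using ideal queries at time $k$ only. The number of queries divided by $n^2$ is light.*

### 5.3 An Exact Sampler

Define the pilot backward variables by $h_K\equiv1$ and $h_{k-1}=\hat M_kh_k$. They are almost surely positive on $\mathcal E_i$, by (5.1) and (C1). Let
$$
P_k(s,s')=\frac{\hat M_k(s,s')h_k(s')}{h_{k-1}(s)},
$$
and let $q_k$ be the probability vector proportional to $f_{s'}(e_{ik};\hat\gamma_k)h_k(s')$. Since $P_k(s,\cdot)$ is the normalization of $\hat a_k(s,\cdot)q_k(\cdot)$,
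$$
\kappa q_k(s')\le P_k(s,s')\le q_k(s')/\kappa. \tag{5.2}
$$
Thus $H_k(s,s')=\{P_k(s,s')-\kappa q_k(s')\}/(1-\kappa)$ is a transition matrix.

We define a recursive routine Draw$(k)$. Draw$(0)$ returns $0$. For $k\ge1$, Draw$(k)$ performs *rounds* until it returns a state. Each round independently has one of three types.

1. With probability $(1-\varepsilon)\kappa$, return a draw from $q_k$.
2. With probability $(1-\varepsilon)(1-\kappa)$, obtain $s$ from Draw$(k-1)$ and return a draw from $H_k(s,\cdot)$.
3. With probability $\varepsilon$, obtain $s$ from Draw$(k-1)$, draw $s'$ from $P_k(s,\cdot)$, and toss a $V_k(s,s')$-coin. Return $s'$ if it succeeds, and start a new round otherwise.

The sequence $\boldsymbol\theta^*$ is generated in *stages* $k=K,K-1,\dots,1$. Stage $K$ obtains $\theta^*_K$ from Draw$(K)$. Stage $k<K$ repeats the following trial until it succeeds, and then sets $\theta_k^*=s$. Obtain $s$ from Draw$(k)$, and require success from two independent coins with probabilities
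$$
\frac{\kappa P_{k+1}(s,\theta^*_{k+1})}{q_{k+1}(\theta^*_{k+1})}\qquad\text{and}\qquad1-\varepsilon+\varepsilon V_{k+1}(s,\theta^*_{k+1}). \tag{5.3}
$$
The first probability is known. The second coin needs at most one toss from Lemma 4.

**Lemma 5.** *With ideal queries, $\boldsymbol\theta^*$ has exactly the law of $\boldsymbol\theta_i$ given $\mathbf e_i$. In each stage the total number of rounds, including those in recursive calls, is light. So is the number of queries divided by $n^2$.*

### 5.4 Reusing a Batch of Genes

We now answer the queries with the $N$ genes of one batch, taken in cyclic order. By the time a gene is needed again, the sampler has moved to a distant part of the time course, where that gene is nearly independent of what has been seen.

Let $L=\lceil C_2\log(Km)\rceil$. Stop the sampler, and output the zero sequence, just before either of the following would occur:

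(a) a stage starts more than $L$ rounds;

(b) a stretch of at most $3L$ consecutive stages makes more than $N$ queries.

Also output the zero sequence if some $b(e_{ik})>b_*$ or some pilot backward variable vanishes. The sampler is then defined for all data and does not use $\Psi$.

**Theorem 3.** *Assume (C1)–(C3). The constants $C_2$ and $C_0$ can be chosen so that, whenever $B\ge1$, we have $P(\mathcal E_i)\ge1-2/m^2$ and, on $\mathcal E_i$,*
$$
\max_{\Theta\subset\mathcal S^K}\big|P(\boldsymbol\theta^*\in\Theta\mid\mathbf e_i,\text{pilot batch})-P(\boldsymbol\theta_i\in\Theta\mid\mathbf e_i)\big|\le\frac1m .
$$

The first probability averages over the batch that answers the queries. The theorem therefore says that each imputation is nearly unbiased for every pattern. It does not say that the posterior distribution has been learned.

### 5.5 The Data-Driven Procedure

**Theorem 4.** *Assume (C1)–(C3). For all $m,K\ge2$, all $\alpha\in(0,1)$, every pattern and every $\Psi$, the imputed GLIS procedure satisfies*

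(i) $\mathrm{FSR}\le\alpha$;

(ii) *if $\rho>0$ and $\sigma>0$, then*
$$
\mathrm{MSR}\le\mathrm{MSR}^*+\frac{C}{(1-\alpha)\sigma}\left\{b_*\sqrt{\frac{\log(Km)\log(3/\rho)}{m}}+\frac1{\sqrt{m\rho}}\right\}.
$$

*In particular, fix $\alpha$ and let $m\to\infty$. Then $\mathrm{MSR}\le\mathrm{MSR}_{\rm OR}+o(1)$, uniformly over parameters and patterns with $\rho$ and $\sigma$ bounded below, provided that $\log K=o(m^{1/3})$. If $b$ is bounded, $\log K=o(m)$ suffices.*

## APPENDIX: PROOFS

### Proof of Theorem 1

The true cell probabilities are $(y_1,y_2)=(1/4,1/8)$. Except with probability $O(\exp(-cm))$, the observed frequencies at time $k$ lie in a small fixed neighborhood of this point. There the maximum likelihood estimate reproduces the frequencies and is given by (3.1). Uniform consistency when $\log K=o(m)$ follows from Hoeffding's inequality and a union bound.

Let $\hat q_{ik}$ be the fitted posterior probability that $\theta_{ik}=1$. When the fit reproduces the frequencies, $m^{-1}\sum_i\hat q_{ik}=\hat p_k$. The Hessian of $p(y_1,y_2)$ at the true point and the covariance matrix of the frequencies are
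$$
\begin{pmatrix}4&-8\\-8&16\end{pmatrix}\qquad\text{and}\qquad\frac1m\begin{pmatrix}3/16&-1/32\\-1/32&7/64\end{pmatrix}.
$$
Exchangeability of the genes and Taylor's formula give
$$
\bar q:=E\hat q_{ik}=\frac12+\frac3{2m}+O(m^{-3/2}).
$$

The data at different times are independent and identically distributed. Averaged over the data, the number of DE states under the fitted posterior is therefore Binomial$(K,\bar q)$. For large $m$, Hoeffding's inequality yields
$$
E\hat T_i\le\exp\{-K/(8m^2)\}\to0,\qquad\rho\le\exp(-2K/m^2)\to0 .
$$
With probability tending to one, $m^{-1}\sum_i\hat T_i\le\alpha$ and all genes are selected. Hence $\mathrm{FSR}\ge P(\text{all are selected})-\rho\to1$. ∎

### Proof of Theorem 2

We use two priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999). Take $y_1=1/4$ and $y_2=z\in[1/8,1/4]$. By (3.1), $p(z)=1/4+z+1/(64z)\in[1/2,9/16]$ and $\gamma\in[1/2,2/3]$, so (C1) holds.

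Let $h=1/\{8(m+1)\}$ and $z_j=1/8+jh$ for $0\le j\le m+1$. The prior $\Pi_+$ gives mass $2^{-m}\binom{m+1}j$ to $z_j$ for even $j$, and $\Pi_-$ does the same for odd $j$. Draw $z$ independently at each time from the chosen prior.

A difference of order $m+1$ annihilates polynomials of degree at most $m$. The probability of any configuration of the $m$ observations at one time is such a polynomial in $z$. The entire data set therefore has the same law under the two priors.

Let $p_\pm$ be the two prior means of $p(z)$. The finite-difference formula for $1/z$ gives
$$
\eta:=p_+-p_-=\frac{2^{-m}}{64}\cdot\frac{(m+1)!\,h^{m+1}}{\prod_{j=0}^{m+1}z_j}\ge\frac{11^{-m}}{87},
$$
where we used $z_j\le1/4$ and $j!\ge j^j\exp(-j)$.

Set $u_m=K(p_++p_-)/2$. Under $\Pi_\pm$, the states of any one gene are independent Bernoulli$(p_\pm)$ variables. Thus all genes are nonnull under $\Pi_+$, and all are null under $\Pi_-$, except with probability at most $m\exp(-K\eta^2/2)$. This tends to zero because $\exp(5)>121$.

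Averaging the FSR constraint over $\Pi_-$ shows that the procedure makes a selection with probability at most $\alpha+o(1)$. The same is then true under $\Pi_+$, so its average MSR under $\Pi_+$ is at least $1-\alpha-o(1)$. Under $\Pi_+$ we also have $\rho\to1$ in probability. We can therefore choose $\Psi_m$ with $\rho\to1$ and $\mathrm{MSR}\ge1-\alpha-o(1)$.

Along this sequence $\alpha-(1-\rho)\le\sigma\le\alpha$. Once $1-\rho\le\alpha$, selecting every gene satisfies (2.1), so $\mathrm{MSR}^*=0$. ∎

### Proof of Lemma 1

On a small convex complex neighborhood of $\mathcal G$, the function $\log f^{(j)}(\mathbf z;\cdot)$ is holomorphic and its partial derivatives are bounded by $C(1+\sum_l|\log z_l|)$. This gives the inequality in (C2) with $b(e)=C(1+\sum_l|\log e_l|)$, where $e_l$ runs over the coordinates of $e$.

Under either state, each coordinate has density $f^{(1)}(z;\gamma)\propto z^{\beta-1}(\nu+z)^{-\beta-\beta_0}$. Its moments of orders $\pm c$ are bounded on $\mathcal G$ for small $c$. Hölder's inequality gives the moment condition in (C2) after $r$ is decreased.

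For (C3), the mixture determines the marginal density $f^{(1)}$, which does not involve $p$. The rational function
$$
\partial_z\log f^{(1)}=\frac{\beta-1}z-\frac{\beta+\beta_0}{\nu+z}
$$
determines $\gamma$. If the derivative of the mixture vanishes in a direction $(\dot p,\dot\gamma)$, so does that of $f^{(1)}$, and hence
$$
\frac{\dot\beta}z-\frac{\dot\beta+\dot\beta_0}{\nu+z}+\frac{(\beta+\beta_0)\dot\nu}{(\nu+z)^2}\equiv0 .
$$
This forces $\dot\gamma=0$. Finally $f_0\ne f_1$, because $\partial_{x_1}\partial_{y_1}\log f_s$ is positive for $s=0$ and zero for $s=1$. So $p$ is determined, and $\dot p=0$. ∎

### Proof of Lemma 2

For a cutoff $t$ with $v=P(T_i<t)>0$, conditioning on the selected set gives
$$
\mathrm{FSR}=E(T_i\mid T_i<t)\{1-(1-v)^m\}.
$$
This is left-continuous in $t$, so it is at most $\alpha$ at $t=c_{\rm OR}$. Since $(1-v)^m\le1/(1+mv)$, we get $mE\{T_iI(T_i<c_{\rm OR})\}\le\alpha(mv+1)$, which implies (2.1). If $v=0$ at $c_{\rm OR}$, (2.1) is trivial. ∎

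### Proof of Lemma 3

The densities $f_s(\cdot\,;\gamma)$, $s\in\mathcal S$, are linearly independent. Indeed, the coefficients of a vanishing linear combination sum to zero by integration, and then vanish by (C3).

By (C3), the two marginals of $g_\psi$ determine $p$, $\gamma^-$ and $\gamma$. Linear independence then determines $a$. Likewise, if a directional derivative of $g_\psi$ vanishes, the marginals give $\dot p=0$ and $\dot\gamma^-=\dot\gamma=0$, and linear independence gives $\dot a=0$. So $\psi\mapsto g_\psi$ is injective on $\Omega$ and has an injective derivative. By (C2), each function $\int_Fg_\psi$ is holomorphic and bounded on a fixed complex neighborhood of $\Omega$, and may be differentiated under the integral.

Take a countable algebra that generates the Borel sets. An integrable function whose integral over every member vanishes is zero almost everywhere. Hence, at each $\psi$, finitely many members make $D\mu(\psi)$ injective. By continuity and compactness, one finite family works on all of $\Omega$, and the derivatives have uniformly bounded left inverses $\Lambda_\psi$.

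The map $\psi\mapsto\Lambda_{\hat\psi}\{\mu(\psi)-\mu(\hat\psi)\}$ has identity derivative at $\hat\psi$ and uniformly bounded second derivatives. By the inverse function theorem, it is injective on a complex ball of radius $c'$ about $\hat\psi$ and has a holomorphic Lipschitz inverse on a ball about zero. The radii and the Lipschitz constant are uniform in $\hat\psi$. Define $\Phi(x)$ as this inverse evaluated at $\Lambda_{\hat\psi}x$.

The pairs in $\Omega^2$ at distance at least $c'$ form a compact set. Adding finitely many sets $F_l$, which $\Phi$ ignores, makes $|\mu(\psi)-\mu(\hat\psi)|$ bounded away from zero on these pairs. The lemma follows for small enough $c$. ∎

### Proof of Lemma 4

We use two facts.

*Composition.* Suppose an operation consists of a light number $\tau$ of consecutive steps, each with a light cost. Then the total cost is light. To see this, choose a constant $\lambda>0$ such that each step has $E\{\exp(\lambda\,\text{cost})\mid\text{past}\}\le2$. Then $P(\text{total}>t)\le P(\tau>j)+2^j\exp(-\lambda t)$, and we take $j=\lfloor\lambda t\rfloor$.

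*Amplification.* Nacu and Peres (2005, Theorem 2 and Proposition 21) prove the following. If $J\subset(0,1)$ is a closed interval and $f:J\to(0,1)$ is real analytic, then an $f(p)$-coin can be simulated from independent $p$-coins for unknown $p\in J$, with a number of tosses that has exponential tails uniformly on $J$. Apply this to $f(p)=1/2+A(p-1/2)$ on $|p-1/2|\le1/(4A)$. It turns a light number of independent signs with mean $y$, where $|y|\le1/(2A)$, into one sign with mean $Ay$.

*Step 1: an analytic ratio.* If $\hat M_k(s,s')>0$, let
$$
w(x)=a(s,s')f_{s'}(e_{ik};\gamma)/\hat M_k(s,s'),
$$
where $a$ and $\gamma$ are the components of $\Phi(x)$, and $\Phi$ is the map of Lemma 3 at $\hat\psi_k$. Choose $C_1$ so large that $\{|x|\le1/n\}$ lies in the polydisc of Lemma 3 and that, on this set,
$$
|a-\hat a_k|\le\kappa,\qquad|\gamma-\hat\gamma_k|<r,\qquad b_*|\gamma-\hat\gamma_k|\le\log2 .
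$$
By (C2), $w$ is holomorphic with $|w|\le4$ there. Moreover $w(0)=1$ and $M_k(s,s')=\hat M_k(s,s')w(x_k)$. If $\hat M_k(s,s')=0$, then (C2) gives $M_k(s,s')=0$, and the same statements hold with $w\equiv1$.

*Step 2: rescaling.* Add up ideal queries at time $k$ with index $l$ until the sum reaches $\pm n$. By the gambler's ruin formula, the sign at exit has mean
$$
y_l=\tanh(n\operatorname{artanh}x_{kl}),\qquad|y_l|\le2n|x_{kl}|\le1/(2A).
$$
Until exit, the squared distance from the barrier opposite to the drift, minus the elapsed time, is a submartingale. The expected exit time is thus at most $4n^2$ from every starting point. By the Markov property, the exit time exceeds $8n^2j$ with probability at most $2^{-j}$. Amplification now produces independent signs with mean $Ay_l$.

Let $\chi(y)=\tanh(n^{-1}\operatorname{artanh}y)$. For complex $|y|\le1/2$,
$$
|\chi(y)|\le\tan\{n^{-1}\operatorname{artanh}(1/2)\}\le1/n .
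$$
Hence $w(\chi(y_1),\dots,\chi(y_d))$ is holomorphic and bounded by 4 on $\{|y|\le1/2\}$. Let $w_j$, $j\in\mathbb N_0^d$, be the real parts of its Taylor coefficients at zero, and write $\|j\|=\sum_lj_l$. Cauchy's inequalities give $|w_j|\le4\cdot2^{\|j\|}$. At the real point $y$ defined above, $\sum_{j\ne0}w_jy^j=w(x_k)-1$.

*Step 3: the coin.* Draw $j$ with probability $2^{-\|j\|-d}$. For each $l$, generate $j_l$ independent signs with mean $Ay_l$, and let $S$ be the product of all these signs. Set
$$
\zeta=I(j\ne0)\,2^{\|j\|+d}A^{-\|j\|}w_jS .
$$
Then $E\zeta=w(x_k)-1$ and $|\zeta|\le2^{d+4}/A=\varepsilon/2$. Toss a coin with success probability $1/2+(1-\varepsilon/2)\zeta/\varepsilon\in[0,1]$. Its overall success probability $V_k(s,s')$ satisfies
$$
1-\varepsilon+\varepsilon V_k(s,s')=(1-\varepsilon/2)w(x_k),
$$
which gives (5.1). Since $\|j\|$ is light, two applications of composition give the bound on the number of queries. ∎

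### Proof of Lemma 5

*Cost of Draw.* List the rounds of a call to Draw$(k)$, including those of its recursive calls, in the order in which they start. Their types are independent. Every round but the first is generated by an earlier one, either as the first round of its recursive call or as its repetition. A round of type 1, 2 or 3 generates at most 0, 1 or 2 rounds, respectively.

If more than $j$ rounds start, the first $j$ generate at least $j$ rounds. They therefore include at least as many rounds of type 3 as of type 1. Since $(1-\varepsilon)\kappa-\varepsilon\ge\kappa/2$, Hoeffding's inequality bounds the probability of this by $\exp(-j\kappa^2/8)$. So Draw$(k)$ terminates, and its number of rounds is light.

*Law of the output.* Put
$$
G_k(s,s')=P_k(s,s')\{1-\varepsilon+\varepsilon V_k(s,s')\}.
$$
By (5.1) and cancellation of the backward variables, the true posterior is proportional to $\prod_kG_k(\theta_{k-1},\theta_k)$. Let $\phi_0$ be the point mass at $0$, and let $\phi_k$ be the normalization of $\phi_{k-1}G_k$.

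Suppose Draw$(k-1)$ has law $\phi_{k-1}$. Summing over the three types shows that a round of Draw$(k)$ returns $s'$ with probability $(\phi_{k-1}G_k)(s')$. Repetitions are independent, so Draw$(k)$ has law $\phi_k$. By induction this holds for all $k$.

Under the true posterior, $\theta_K$ has law $\phi_K$. Given the later states, $\theta_k$ has law proportional to $\phi_k(s)G_{k+1}(s,\theta_{k+1})$. The product of the probabilities in (5.3) is proportional in $s$ to $G_{k+1}(s,\theta^*_{k+1})$, so stage $k$ samples this conditional law. The denominator in (5.3) is positive, because $\phi_{k+1}(s')>0$ implies $q_{k+1}(s')>0$.

*Cost of a stage.* By (5.2), each trial succeeds with probability at least $\kappa^2(1-\varepsilon)$. The number of trials is therefore light. Composition shows first that the number of rounds in the stage is light. The stage tosses at most two $V$-coins per round, so composition and Lemma 4 give the claim about queries. ∎

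### Proof of Theorem 3

We choose $C_2$ first. We then take $C_0$ so large that $N\ge Cn^2L$, with $C$ as large as is needed below.

*The event $\mathcal E_i$.* The definition of $\hat\psi_k$ gives $|x_k|\le2|\bar\mu_k-\mu(\psi_k)|$. By Hoeffding's inequality and (2.2),
$$
P(\mathcal E_i^c)\le2dK\exp\{-N/(32A^2n^2)\}+m^{-2}\le2m^{-2}.
$$
From now on, condition on $\mathbf e_i$ and the pilot batch, and assume $\mathcal E_i$.

*The effect of stopping.* Consider the sampler with ideal queries. By Lemma 5 there is a constant $\lambda>0$ such that, in each stage and conditionally on the past, both $\exp(\lambda\cdot\text{rounds})$ and $\exp(\lambda\cdot\text{queries}/n^2)$ have mean at most 2. The probability that (a) or (b) occurs is thus at most
$$
2K\exp(-\lambda L)+K2^{3L}\exp(-\lambda N/n^2)\le2K\exp(-\lambda L)+K\exp(-L), \tag{A.1}
$$
provided that $N\ge4n^2L/\lambda$.

*Spacing of the queries.* Now consider the stopped sampler that uses a batch. By (a), every query in stage $k$ is at a time in $[k-L+1,k+1]$. Suppose two successive queries of the same gene occur in stages $k\ge k'$, at times $t$ and $t'$. The stages from $k$ down to $k'$ contain at least $N+1$ queries, so (b) forces $k-k'\ge3L$. Therefore
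$$
t'\le k'+1\le k-3L+1\le t-2L .
$$
Each gene is thus queried at decreasing times, with gaps of at least $2L$.

*Near independence.* Condition on the history of the sampler before the query at $t'$, including its own random choices and all previous answers. The likelihood of this history factors over the genes of the batch. The factor for the gene about to be queried involves only its observations at times $t-1$ and later.

Let $F$ be an event determined by that gene's observations at times $t'-1$ and $t'$. By the Markov property, the conditional probability of $F$ is a mixture of the numbers $P(F\mid\theta_{t-1}=s)$. Each transition contracts total variation by a factor at most $1-\kappa$, and $P(\theta_{t-1}=s)\ge\kappa$. Hence
$$
|P(F\mid\theta_{t-1}=s)-P(F)|
=\frac{\big|E\big[I_F\{P(\theta_{t-1}=s\mid\theta_{t'})-P(\theta_{t-1}=s)\}\big]\big|}{P(\theta_{t-1}=s)}
\le\frac{(1-\kappa)^L}\kappa .
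$$
So, given the history, each answer is within $(1-\kappa)^L/\kappa$ in total variation of an ideal answer. The first answer from each gene is exactly ideal.

The stopped sampler makes at most $NK\le mK$ queries. Coupling the answers one at a time, we can make its batch and ideal versions agree except with probability $mK(1-\kappa)^L/\kappa$. For large $C_2$, this quantity plus (A.1) is at most $1/m$. Lemma 5 completes the proof. ∎

### Proof of Theorem 4

If $B<1$, nothing is selected, so (i) holds, and (ii) holds for large $C$ because its right side exceeds one. Assume $B\ge1$. Note that $m\ge4B$.

*A bound that is uniform over selections.* This step is in the spirit of Russo and Zou (2016). Let $D_i=U_i-E(U_i\mid\mathbf e_i,\text{pilot batch of }i)$ on $\mathcal E_i$, and $D_i=0$ otherwise. The $B$ imputations of gene $i$ are conditionally independent. Hoeffding's inequality gives $P(|D_i|>t)\le2\exp(-2Bt^2)$, and so $E\exp(BD_i^2)\le3$. Put
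$$
\Xi=\frac1m\sum_i\exp(BD_i^2),\qquad\Delta=\sqrt{\frac{\log\Xi}B}+\frac1m+I\Big(\bigcup_i\mathcal E_i^c\Big).
$$
Jensen's inequality and Theorem 3 give
$$
E\Delta\le\sqrt{\frac{\log3}B}+\frac3m\le\frac2{\sqrt B},\qquad(E\Delta^2)^{1/2}\le\frac3{\sqrt B}. \tag{A.2}
$$

Let $\omega_i\in[0,1]$ be arbitrary, possibly random, weights with sum $J>0$. By convexity, $\exp\{B(\sum_i\omega_i|D_i|/J)^2\}\le m\Xi/J$. Theorem 3 gives $|U_i-T_i|\le|D_i|+1/m$ on $\mathcal E_i$. Consequently
$$
\sum_i\omega_i|U_i-T_i|\le J\left\{\sqrt{\frac{\log(m/J)}B}+\Delta\right\}. \tag{A.3}
$$
No independence among the $U_i$ has been used.

(i) *Validity.* Let $S_j$ be the set of the first $j$ genes in the ranking. Given the data and all auxiliary randomness, $1-\vartheta_i$ has mean $T_i$. Thus
$$
\mathrm{FSR}=E\Big\{\sum_{i\in S_R}T_i\Big/(R\vee1)\Big\}.
$$
If $\alpha<2/\sqrt B$, then $R=0$. Otherwise (2.4) and (A.3) bound the ratio by $\alpha-2/\sqrt B+\Delta$. By (A.2), its mean is at most $\alpha$.

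(ii) *Power.* We may assume $m\rho\ge1$ and $m\ge4N$, since otherwise the bound exceeds one for large $C$. Then $B\ge m/(2N)$.

Fix $\boldsymbol\delta\in\mathcal D_\alpha$. Define $\xi(\mathbf e)=m^{-1}\sum_iE(\delta_i\mid\mathbf e_i=\mathbf e)$ and $\xi_i=\xi(\mathbf e_i)$. The pairs $(\xi_i,T_i)$ are independent and identically distributed, and
$$
E\sum_i\delta_i\vartheta_i=E\sum_i\xi_i(1-T_i),\qquad E\sum_i\xi_i(T_i-\alpha)\le1 .
$$
Since $E(1-T_i)=\rho$, adding these relations gives $(1-\alpha)E\sum_i\xi_i\le m\rho+1\le2m\rho$. Markov's inequality gives $P(T_i<\alpha)\le\rho/(1-\alpha)$.

We shift a small part of the weights $\xi_i$ toward the genes with $T_i<\alpha$, to create enough slack for (2.4). With $\ell=\sqrt{\log(3/\rho)}$, define
$$
X=\sum_i\xi_i(T_i-\alpha),\qquad Z=\sum_i(\alpha-T_i)_+,\qquad\bar J=m\rho+\sum_i\{\xi_i+I(T_i<\alpha)\},
$$
$$
Y=\bar J(\ell/\sqrt B+\Delta),\qquad Q=X_++4Y+1,\qquad t=\min(1,Q/Z),
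$$
where $t=1$ if $Z=0$. Let $\omega_i=(1-t)\xi_i+tI(T_i<\alpha)$ and $j=\lfloor\sum_i\omega_i\rfloor$.

The function $v\sqrt{\log(3m/v)}$ increases on $(0,m]$. Treating $v\le m\rho$ and $v>m\rho$ separately gives $v\sqrt{\log(m/v)}\le\ell(v+m\rho)$. The right side of (A.3) is therefore at most $Y$, both for the weights $\omega_i$ and for the indicator of $S_j$. Likewise, $j$ times the penalty in (2.4) is at most $3Y$. Also $\sum_{S_j}U_i\le\sum_i\omega_iU_i$, because $S_j$ contains the $j$ smallest values.

If $t<1$ and $j\ge1$, it follows that
$$
\sum_{S_j}U_i+3Y-\alpha j\le\sum_i\omega_i(T_i-\alpha)+4Y+1=(1-t)X-tZ+4Y+1\le Q-tZ=0 .
$$
Hence $R\ge j$ whenever $t<1$, and then
$$
\sum_{S_R}(1-T_i)\ge\sum_{S_j}(1-U_i)-Y\ge\sum_i\omega_i(1-T_i)-2Y-1\ge(1-t)\sum_i\xi_i(1-T_i)-Q .
$$
The inequality between the two ends is trivial when $t=1$. Let $W=\sum_i(1-T_i)$. Our expected number of true selections thus falls short of that of $\boldsymbol\delta$ by at most $E(tW)+EQ$.

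We have $EW=m\rho$ and $EZ=m\rho\sigma$, and both variances are at most $m\rho$. Since $tZ\le Q$, we get $m\rho\sigma\,Et\le EQ+\sqrt{m\rho}$. Therefore
$$
E(tW)+EQ\le m\rho\,Et+\sqrt{m\rho}+EQ\le\frac2\sigma\,(EQ+\sqrt{m\rho}). \tag{A.4}
$$

Next, $EX\le1$ and $\operatorname{Var}X\le E\sum_i\xi_i$, so $EX_+\le1+\sqrt{2m\rho/(1-\alpha)}$. Also $E\bar J\le4m\rho/(1-\alpha)$ and $\operatorname{Var}\bar J\le2E\bar J$, so $(E\bar J^2)^{1/2}\le5m\rho/(1-\alpha)$. The Cauchy–Schwarz inequality and (A.2) give
$$
EQ\le\frac C{1-\alpha}\left(\frac{m\rho\,\ell}{\sqrt B}+\sqrt{m\rho}\right). \tag{A.5}
$$

Finally, the number of missed genes never exceeds $\sum_i\vartheta_i$. Every rule therefore satisfies
$$
\left|\mathrm{MSR}-\frac{E\sum_i\vartheta_i(1-\delta_i)}{m\rho}\right|\le E\left|1-\frac{\sum_i\vartheta_i}{m\rho}\right|\le\frac1{\sqrt{m\rho}} .
$$
Apply this to both rules and use (A.4) and (A.5). We obtain
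$$
\mathrm{MSR}\le\mathrm{MSR}(\boldsymbol\delta)+\frac C{(1-\alpha)\sigma}\left(\frac\ell{\sqrt B}+\frac1{\sqrt{m\rho}}\right).
$$
Substituting $B\ge m/(2N)$ and taking the infimum over $\mathcal D_\alpha$ proves (ii). The last assertions of the theorem follow from Lemma 2 and the choices of $b_*$ after (2.2). ∎
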